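# Replicable Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial replicability, introduced by Ahmadi, Bhandari and Blum, when the learner receives only partial feedback. Without replicability, finite partial monitoring games fall into four classes, with regret about $0$, $\sqrt T$, $T^{2/3}$ and $T$. We show that replicability leaves only three. Every game in the two middle classes has minimax high-probability regret $\widetilde\Theta(\min\{T,T^{3/4}/\sqrt\rho\})$, where $\rho$ is the probability that two runs may differ. Full information, bandit feedback and costly information thus all have the same rate.

This follows from a nearly tight trade-off between time and observation. To reach average regret $\varepsilon$, a replicable learner needs $\Omega(\varepsilon^{-4}\rho^{-2})$ rounds and must observe $\Omega(\varepsilon^{-3}\rho^{-2})$ of them. A single algorithm meets both bounds up to logarithmic factors.

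Finally, we show that the earlier $T^{5/6}\rho^{-1/3}$ regret bound is optimal if one assumes only what its proof uses, namely that the cumulative costs of the two runs stay close.

## 1 Introduction

A sequence of automated decisions is easier to trust if a second team, working with fresh data, can obtain the same decisions. Impagliazzo et al. [2022] formalized this requirement: an algorithm is $\rho$-replicable if two runs with independent samples and a shared random seed have identical outputs with probability at least $1-\rho$.

Ahmadi, Bhandari and Blum [2024] extended the definition to online learning in a changing environment. An oblivious adversary fixes distributions $\mathcal D_1,\dots,\mathcal D_T$, and each run draws its own input from their product. An *adversarially $\rho$-replicable* learner must repeat its entire sequence of actions. For experts and online linear optimization, they obtain regret $\widetilde O(T^{5/6}\rho^{-1/3})$. Their lower bound for two experts is $\Omega(\sqrt T/\rho)$. They ask about this gap, and about what happens under bandit or other partial feedback.

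The general model of partial feedback is *partial monitoring*. Its finite games are trivial, easy, hard or hopeless, with regret $0$, $\widetilde\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ respectively [Bartók et al., 2014; Lattimore and Szepesvári, 2019]. Experts and bandits are easy. A typical hard game is spam filtering in which the true label can only be bought at a high price.

One might expect the price of information and the price of replicability to compound. We show that they do not: under adversarial replicability, easy and hard games have the same regret.

**Remark (the regret criterion).** As is usual for replicable algorithms, we ask for a good outcome with high probability. Our upper bound holds with probability $1-\delta$, and our lower bounds hold with probability at least $1/100$. Both therefore apply to $\mathbb E[\mathrm{Reg}^+]$, the expected positive part of the regret. The experts analysis of Ahmadi et al. also bounds this quantity, since it bounds the realized regret by a sum of nonnegative terms.

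Their statements, however, concern the signed expectation $\mathbb E[\mathrm{Reg}]$. For that criterion our upper bound holds for every $\rho$, but we prove the matching lower bound only for $\rho=O(T^{-1/6})$. The obstacle is that a learner may collect negative regret of order $T$ on the event where it fails to replicate.

### 1.1 Our Contributions

We allow the learner to look at its feedback in at most $N$ of the $T$ rounds. The usual setting is $N=T$. Our results are expressed through

$$
\Psi(T,N,\rho)=\min\left\{T,\ \frac{T^{3/4}}{\sqrt\rho}+\frac{T}{(\rho^2N)^{1/3}}\right\}.
$$

#### 1.1.1 A Classification of Games

**Theorem 1.1 (Informal; see Corollary 4.5).** *In every easy or hard game, the minimax regret of adversarially $\rho$-replicable learning with $N$ observations is $\widetilde\Theta(\Psi(T,N,\rho))$.*

For $N=T$ and fixed $\rho\le 1/100$, this gives the following rates, up to logarithmic factors.

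| Game | Unconstrained | Adversarially replicable |
|---|---|---|
| Trivial | $0$ | $0$ |
| Easy, including experts and bandits | $T^{1/2}$ | $T^{3/4}$ |
| Hard | $T^{2/3}$ | $T^{3/4}$ |
| Hopeless | $T$ | $T$ |

Replicability also changes the value of an observation. Without it, $N$ observed rounds give regret $\Theta(T/\sqrt N)$ for a fixed number of experts [Cesa-Bianchi et al., 2005]. With it, the square root becomes a cube root, and observations beyond the first $T^{3/4}/\sqrt\rho$ no longer improve the rate. That number is comparable to the regret, so the learner can afford to pay for every observation. This explains why the two classes merge.

#### 1.1.2 An Algorithm That Rarely Looks

The standard reduction explores a $\gamma$ fraction of the rounds and passes them to a full-information algorithm. Even with a $T^{3/4}$ algorithm, the resulting bound $\gamma T+(\gamma T)^{3/4}/\gamma$ is at least $T^{4/5}$. We use two other ideas.

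**Following one random block.** We update exponential weights only between long epochs. In each epoch, the stale weights lose an amount proportional to the variance of the epoch's costs across actions. To recover it, we draw two actions and lean toward whichever did better in a randomly chosen short block. On every cost sequence, this gains a constant multiple of the same variance, up to a small error.

**Rounding along a tree.** We round cumulative costs along a dyadic tree, so that each rounding decision is exposed only to the sampling noise of one dyadic interval. The variance gain also pays for the rounding errors.

#### 1.1.3 Lower Bounds

The adversary presents $K$ blocks with independent random biases. To keep up with the best action, the learner must react to about $\sqrt K$ of them. A reaction based on $q$ observations separates the two runs with probability $\Omega(1/\sqrt q)$, and these probabilities add. Thus a typical reaction needs $K/\rho^2$ observations, which forces $T\gtrsim K^2/\rho^2$ and $N\gtrsim K^{3/2}/\rho^2$.

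The same argument explains the exponent $5/6$. Ahmadi et al. use independence across time only to show that the cumulative costs of two runs stay within $m=\widetilde O(\sqrt T)$ of each other.

**Theorem 1.2 (Informal; see Theorem 4.6).** *If replicability is required for all input processes whose cumulative costs stay within $m$ of each other, the minimax regret for two experts is $\Theta(\min\{T,(mT^2/\rho)^{1/3}\})$.*

At $m=\sqrt T$ this is $T^{5/6}\rho^{-1/3}$, so both of their exponents are optimal under that hypothesis.

### 1.2 Further Related Work

Replicability with partial feedback has been studied for stochastic bandits [Esfandiari et al., 2023; Deb and Banerjee, 2026], where the distribution does not change over time.

Our one-block lower bound adapts the coin argument of Impagliazzo et al. [2022]. The closest precedent for adding disagreement probabilities is the adaptive composition lower bound of Banihashem et al. [2026], which also fixes the seed and presents independent coin problems. There the algorithm must answer every problem. Here it chooses which blocks to react to and how to divide its observations among them. Random blocks are also the standard hard instance for learning with few switches [Geulen et al., 2010; Altschuler and Talwar, 2018].

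Bhaskara et al. [2023] showed that an oracle comparing two sampled actions in advance makes regret independent of the horizon. Di Gregorio et al. [2026] study noisy versions of such probes. We use the same cancellation of variance, but obtain the comparison from past observations. That random timing can make an arbitrary sequence predictable is the theme of selective prediction [Drucker, 2013; Qiao and Valiant, 2019].

Our tree comes from private continual counting [Dwork et al., 2010; Chan et al., 2011]. Randomly shifted grids are used by Kalai and Vempala [2005], Impagliazzo et al. [2022] and Ahmadi et al. [2024].

### 1.3 Further Directions & Open Questions

Our bounds differ by at most a factor $O(\log T)$, with constants depending on the game. We have not optimized the dependence on the number of actions. The classification for signed expected regret at fixed $\rho$ is not settled here. Finally, we count the decision to observe as part of the behavior to be replicated. The bound on $N$ might change if that decision could be kept private.

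## 2 Model

**Partial Monitoring.** A game has a finite action set $\mathcal A$, a finite outcome set $\mathcal X$, a cost $\ell:\mathcal A\times\mathcal X\to[0,1]$ and a signal map $\mathrm{sig}(a,x)$. In round $t$ the learner chooses an action $a_t$ and a bit $o_t$. It pays $\ell(a_t,x_t)$, and sees $\mathrm{sig}(a_t,x_t)$ if $o_t=1$ and nothing otherwise. It has *budget* $N$, where $1\le N\le T$, if always $\sum_t o_t\le N$. Its regret is

$$
\mathrm{Reg}=\sum_{t=1}^T\ell(a_t,x_t)-\min_{a\in\mathcal A}\sum_{t=1}^T\ell(a,x_t).
$$

For an outcome distribution $\nu$, write $\ell(a,\nu)=\mathbb E_{x\sim\nu}\,\ell(a,x)$.

**Adversarial Replicability.** The *transcript* of a run is $(a_t,o_t)_{t\le T}$. An algorithm is adversarially $\rho$-replicable if, for all $\mathcal D_1,\dots,\mathcal D_T$, two runs with the same seed and independent inputs from $\bigotimes_t\mathcal D_t$ have the same transcript with probability at least $1-\rho$. When $N=T$ one can take $o_t\equiv1$, which gives the definition of Ahmadi et al.

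**Observability.** A game is *trivial* if one action minimizes the cost for every outcome. An action is *Pareto optimal* if it minimizes $\ell(\cdot,\nu)$ for a full-dimensional set of distributions $\nu$. Number these actions $1,\dots,n$. One of them is always best in hindsight, and $n\ge2$ in a nontrivial game.

The game is *globally observable* if for each $a\in[n]$ there is a function $\phi_a$ such that

$$
\sum_{e\in\mathcal A}\phi_a(e,\mathrm{sig}(e,x))=\ell(a,x)-\ell(1,x)\qquad\text{for all }x\in\mathcal X.
$$

By Theorem 1 of Lattimore and Szepesvári [2019], the easy and hard games are exactly the nontrivial globally observable games. If a game is not globally observable, every algorithm has worst-case expected regret $\Omega(T)$.

**Exploration.** Put $c_t(a)=\ell(a,x_t)-\ell(1,x_t)$ for $a\in[n]$. To *explore* in round $t$, the learner plays a uniformly random action $e_t$, observes the signal, and forms

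$$
\hat c_t(a)=|\mathcal A|\,\phi_a(e_t,\mathrm{sig}(e_t,x_t)).
$$

Then $\mathbb E\hat c_t=c_t$, and $\|\hat c_t\|_\infty\le V$ for a constant $V\ge1$ depending on the game. Our algorithm needs only these two properties of the feedback. It therefore also applies to experts ($V=1$) and bandits ($V=n$) with real costs in $[0,1]$.

## 3 Adversarially $\rho$-Replicable Partial Monitoring

### 3.1 Exponential Weights with Random Probes

**Parameters.** For $J=2^H\ge2$, set

$$
k=\left\lceil \frac{4n^2V^2J^2H^3}{\rho^2}\right\rceil,\qquad \eta=\frac1{132V}.
$$

Call $J$ *admissible* if $J^2k\le T$ and $4Jk\le N$. We use the largest admissible $J$. If there is none, we play a fixed action and never observe.

Pad the horizon to a multiple $T'\le 2T$ of $J^2k$, using imaginary rounds with $c_t=\hat c_t=0$. Divide it into $J$ equal *epochs*, and divide each epoch into $J$ equal *blocks*.

To *sample* an epoch or a block, cut it into $k$ equal pieces, explore one uniformly random round in each piece, and average the resulting vectors $\hat c_t$. This is an unbiased estimate of the average of $c_t$ over the interval. Let $\Delta_j$ be that average for epoch $j$, and let $\hat\Delta_j$ be its estimate. Put $X_j=\sum_{i\le j}\Delta_i$ and $\hat X_j=\sum_{i\le j}\hat\Delta_i$.

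**Rounding.** Give each proper dyadic subinterval $I\subset[J]$ of length $2^r$ its own grid in $\mathbb R^n$. The grid has spacing $w_r=2^{-r/2}/\sqrt H$ and an independent uniform offset. Set $Y_{[J]}=0$. If $I$ has parent $P$, let $Y_I$ be the point of the grid of $I$ nearest to

$$
Y_P+\sum_{j\in P,\ j<\min I}\hat\Delta_j. \tag{1}
$$

The sum is empty for a left child, and ranges over the left sibling for a right child. In particular, $Y_{\{j\}}$ can be computed before epoch $j$.

For $x\in\mathbb R^n$, let $p(x)$ be the distribution on $[n]$ with $p(x)_a\propto e^{-\eta x_a}$.

> **Algorithm 1: Exponential Weights with Random Probes**
>
> 1. Mark each block independently with probability $1/J$. If more than $3J$ blocks are marked, *abort*: play action 1 throughout and never observe.
> 2. Draw all exploration actions $e_t$. Choose the rounds that sample every epoch and every marked block. A round chosen twice is explored once and used in both estimates.
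> 3. For each epoch $j=1,\dots,J$:
>    - Draw $a^+,a^-$ independently from $p_j=p(Y_{\{j\}})$, and draw a uniform sign $\sigma$.
>    - Explore in the chosen rounds. In every other round, play $a^\sigma$ without observing.
>    - At the end of a marked block with estimate $\hat c$, put $\hat y=(\hat c(a^-)-\hat c(a^+))/2$. Draw a fresh threshold uniformly from $[-V,V]$. Reset $\sigma$ to $+1$ if $\hat y$ exceeds the threshold, and to $-1$ otherwise.

All random choices are read from separate parts of the shared seed.

**Theorem 3.1 (Regret and Replicability Guarantees of Algorithm 1).** *Consider a nontrivial globally observable game, $T\ge2$ and $\rho\in(0,1]$. The algorithm has budget $N$ and is adversarially $\rho$-replicable. For every outcome sequence and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathrm{Reg}\le O\!\left(V\log\frac n\delta\right)\left(\sqrt{nV}\,\frac{(T\log T)^{3/4}}{\sqrt\rho}+(nV)^{2/3}\,\frac{T\log T}{(\rho^2N)^{1/3}}\right).
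$$

The proof is in Section 3.4. In the next two subsections we fix the outcome sequence and ignore the abort rule.

### 3.2 The Gain from Probing

Let $C_j$ be the average of $c_t(a^\sigma)$ over epoch $j$, using the current sign in every round, including exploration rounds.

**Lemma 3.2.** *Let $\lambda=1/(56V)$. Conditionally on the grids and on the randomness of all earlier epochs,*

$$
\mathbb E\exp\big(\lambda(C_j-\langle p_j,\Delta_j\rangle)\big)\le\exp\left(\frac\lambda J-\frac{\lambda\,\mathrm{Var}_{p_j}(\Delta_j)}{22V}\right).
$$

*Proof.* First fix $a^+$ and $a^-$. Let $y_u\in[-\frac12,\frac12]$ be the average of $(c_t(a^-)-c_t(a^+))/2$ over block $u$ of the epoch, and let $\sigma_u$ be the sign used in that block. Then

$$
C_j=\frac{\Delta_j(a^+)+\Delta_j(a^-)}2-G,\qquad G=\frac1J\sum_{u=1}^J\sigma_uy_u.
$$

Cut the epoch after each marked block, and call the resulting intervals *segments*. The sign is constant on each segment. Define

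$$
y(I)=\frac1J\sum_{u\in I}y_u,\qquad Q=\mathbb E\sum_{\text{segments }I}y(I)^2,\qquad\theta=1-\frac1J.
$$

We claim that

$$
\mathbb EG\ge\frac Q{2V}-\frac1{4J},\qquad \mathbb EG^2\le4Q,\qquad Q\ge\frac{y([J])^2}{e}. \tag{2}
$$

For the first inequality, note that the initial sign has mean zero. Given the marks, a sign drawn after block $s$ has mean $y_s/V$. Block $u>s$ uses a sign drawn after block $s$ with probability $\theta^{u-s-1}/J$. Hence

$$
\mathbb EG=\frac1{VJ^2}\sum_{s<u}\theta^{u-s-1}y_sy_u.
$$

Blocks $s<u$ lie in the same segment with probability $\theta^{u-s}$, so

$$
Q=\frac1{J^2}\sum_uy_u^2+2\theta V\,\mathbb EG.
$$

The first inequality follows from $Q\ge0$, $\sum_uy_u^2\le J/4$ and $\frac12\le\theta\le1$.

For the second, Cauchy–Schwarz bounds $G^2$ by the number of segments times $\sum_Iy(I)^2$. Conditioning on a given interval being a segment forces at most two marks and leaves all marks that it does not determine independent. The conditional expected number of segments is therefore at most $1+2+1=4$.

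For the third, the whole epoch is one segment with probability $\theta^{J-1}\ge1/e$. This proves (2).

Now average over $a^\pm$. Write $v=\mathrm{Var}_{p_j}(\Delta_j)$ and $\bar Q=\mathbb EQ$. Since $y([J])=(\Delta_j(a^-)-\Delta_j(a^+))/2$, we have $\bar Q\ge v/(2e)$.

The variable $\xi=C_j-\langle p_j,\Delta_j\rangle$ lies in $[-1,1]$, and $\xi+G$ has mean zero and variance $v/2$. Thus

$$
\mathbb E\xi\le\frac1{4J}-\frac{\bar Q}{2V},\qquad\mathbb E\xi^2\le v+8\bar Q\le14\bar Q.
$$

Using $e^z\le1+z+z^2$ for $|z|\le1$ and $8e<22$, we obtain

$$
\ln\mathbb Ee^{\lambda\xi}\le\lambda\left(\frac1{4J}-\frac{\bar Q}{4V}\right)\le\lambda\left(\frac1J-\frac v{22V}\right).\qquad\square
$$

### 3.3 The Cost of Rounding

Define the deterministic quantities

$$
v_j=\mathrm{Var}_{p(X_{j-1})}(\Delta_j),\qquad\mathcal V=\sum_{j=1}^Jv_j.
$$

**Lemma 3.3.** *Let $1\le\Lambda\le J$. With probability at least $1-2e^{-\Lambda}$, we have $\mathrm{Var}_{p_j}(\Delta_j)\ge v_j/2$ for all $j$, and*

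$$
\sum_j\langle p_j,\Delta_j\rangle\le\min_aX_J(a)+\frac{\ln n}\eta+4+2\Lambda+3\eta\mathcal V.
$$

*Proof.* *Stability.* If $\|z\|_\infty\le3$, the coordinates of $p(x+z)$ and $p(x)$ differ by a factor of at most $e^{6\eta}<2$. Since $\mathrm{Var}_p(\Delta)=\min_u\mathbb E_p(\Delta-u)^2$,

$$
v_j/2\le\mathrm{Var}_{p(X_{j-1}+z)}(\Delta_j)\le2v_j. \tag{3}
$$

The derivative of $\langle p(x),\Delta\rangle$ in a direction $d$ is $-\eta\,\mathrm{Cov}_{p(x)}(d,\Delta)$. So for $\|z\|_\infty,\|z'\|_\infty\le3$,

$$
|\langle p(X_{j-1}+z)-p(X_{j-1}+z'),\Delta_j\rangle|\le\eta\|z-z'\|_\infty\sqrt{2v_j}. \tag{4}
$$

*The rounding errors.* Let $Z_I$ be $Y_I$ minus the vector in (1). The estimates $\hat\Delta_j$ do not depend on the grids. Condition on these estimates and reveal the offsets from the root downward. Each $Z_I$ is then uniform on $[-w_r/2,w_r/2]^n$, where $|I|=2^r$, whatever the earlier offsets were. Hence the $Z_I$ are independent. Moreover,

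$$
Y_{\{j\}}=\hat X_{j-1}+Z^{(j)},\qquad Z^{(j)}=\sum_{I\ni j}Z_I.
$$

All the $Z^{(j)}$ have the same distribution, and $\|Z^{(j)}\|_\infty\le\sum_rw_r/2<2$. We first bound

$$
F=\sum_j\langle p(X_{j-1}+Z^{(j)}),\Delta_j\rangle.
$$

*The mean of $F$.* Let $\Phi(x)=-\eta^{-1}\ln\sum_ae^{-\eta x_a}$. Its gradient is $p(x)$, and its second derivative in direction $\Delta$ is $-\eta\,\mathrm{Var}_{p(x)}(\Delta)$. Taylor's theorem and (3) give

$$
\langle p(X_{j-1}+Z^{(j)}),\Delta_j\rangle\le\Phi(X_j+Z^{(j)})-\Phi(X_{j-1}+Z^{(j)})+\eta v_j.
$$

The expectations of the $\Phi$ terms telescope, because the $Z^{(j)}$ are identically distributed. Since $\min_ax_a-\eta^{-1}\ln n\le\Phi(x)\le\min_ax_a$,

$$
\mathbb EF\le\min_aX_J(a)+\frac{\ln n}\eta+4+\eta\mathcal V.
$$

*The deviation of $F$.* By (4), changing one $Z_I$ with $|I|=2^r$ changes $F$ by at most

$$
\eta w_r\sum_{j\in I}\sqrt{2v_j}\le\eta\Big(\frac2H\sum_{j\in I}v_j\Big)^{1/2}.
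$$

Each $j$ lies in $H$ proper dyadic intervals, so the squares of these bounds sum to $2\eta^2\mathcal V$. By McDiarmid's inequality, with probability at least $1-e^{-\Lambda}$,

$$
F-\mathbb EF\le\eta\sqrt{\mathcal V\Lambda}\le\eta\mathcal V+\Lambda.
$$

*The sampling error.* Each coordinate of $\hat X_j$ is a sum of at most $Jk$ independent terms in $[-V/k,V/k]$. The same inequality and a union bound give

$$
\Pr\left[\max_j\|\hat X_j-X_j\|_\infty>\sqrt{\Lambda/J}\right]\le2nJ\exp\left(-\frac{\Lambda k}{2J^2V^2}\right)\le e^{-\Lambda}.
$$

Here we used $k/(2J^2V^2)\ge2n^2H^3\ge1+\ln(2nJ)$. Outside this event, $\|Y_{\{j\}}-X_{j-1}\|_\infty\le3$ for all $j$. Then (3) gives the claim about variances, and (4) gives

$$
\sum_j\langle p_j,\Delta_j\rangle-F\le\eta\sqrt{\Lambda/J}\sum_j\sqrt{2v_j}\le\eta\sqrt{2\Lambda\mathcal V}\le\eta\mathcal V+\Lambda.
$$

Adding the three bounds proves the lemma. $\square$

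### 3.4 Proof of Theorem 3.1

If no $J$ is admissible, then $T$ or $N$ is $O(n^2V^2/\rho^2)$ and the stated bound exceeds $T$. So assume an admissible $J$ exists. The algorithm observes at most $Jk+3Jk\le N$ rounds.

*Regret analysis.* Put $\Lambda=\ln(4/\delta)$. We show that $\mathrm{Reg}=O(V\log(n/\delta)\,T/J)$ with probability at least $1-\delta$. This is trivial if $\Lambda>J$, so assume $\Lambda\le J$.

The number $M$ of marked blocks satisfies $\mathbb Ee^M\le e^{(e-1)J}$. The algorithm therefore aborts with probability at most $e^{-J}\le\delta/4$.

Iterating Lemma 3.2 and applying Markov's inequality shows that, with probability at least $1-\delta/4$,

$$
\sum_jC_j\le\sum_j\langle p_j,\Delta_j\rangle+1+56V\Lambda-\frac1{22V}\sum_j\mathrm{Var}_{p_j}(\Delta_j).
$$

On the event of Lemma 3.3, the subtracted term is at least $\mathcal V/(44V)=3\eta\mathcal V$. The terms in $\mathcal V$ cancel, leaving

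$$
\sum_jC_j-\min_aX_J(a)\le132V\ln n+5+(56V+2)\Lambda.
$$

Multiply by the epoch length $T'/J\le2T/J$, and add at most $4Jk\le4T/J$ for the exploration rounds. This gives the claimed bound in terms of $J$.

Finally, $2J$ is not admissible, so

$$
T=O\!\left(\frac{n^2V^2J^4\log^3T}{\rho^2}\right)\quad\text{or}\quad N=O\!\left(\frac{n^2V^2J^3\log^3T}{\rho^2}\right).
$$

Solving for $T/J$ gives the two terms in the theorem.

*Replicability analysis.* Now draw two independent inputs from a product distribution, and use primes for the second run. Condition on the marks, the sampled rounds and the exploration actions. If the algorithm aborts, the runs agree. Otherwise they explore in the same rounds with the same actions.

For any sampled interval, each coordinate of the difference between the two estimates has mean zero and variance at most $2V^2/k$. These differences are independent across epochs.

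Two points at $\ell_1$ distance $d$ round differently on a randomly shifted grid of spacing $w$ with probability at most $d/w$. Let $I$ have length $2^r$ and parent $P$. If $I$ is a left child, then $Y_P=Y'_P$ implies $Y_I=Y'_I$. If $I$ is a right child, then

$$
\Pr[Y_P=Y'_P,\ Y_I\ne Y'_I]\le\frac{nV\sqrt{2\cdot2^r/k}}{w_r}=nV2^r\sqrt{\frac{2H}k}.
$$

There are $J/2^{r+1}$ right children of length $2^r$. Summing over the $H$ levels, the two trees differ with probability at most $nVJH^{3/2}/\sqrt{2k}\le0.36\rho$.

If the trees agree, so do all the pairs $(a^+,a^-)$. For a marked block with estimates $\hat c$ and $\hat c'$, the probability that the pairs agree and the new signs differ is at most

$$
\frac{\mathbb E\|\hat c-\hat c'\|_1}{4V}\le\frac n4\sqrt{\frac2k}.
$$

Over at most $3J$ marked blocks this sums to at most $0.54\rho$. If the trees and all signs agree, the transcripts agree. $\square$

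## 4 Lower Bounds for Replicable Partial Monitoring

**Theorem 4.1.** *For every nontrivial game there is $c>0$ such that the following holds for $T\ge1/c$ and $0<\rho\le1/100$. For every adversarially $\rho$-replicable algorithm with budget $N$, there is an outcome sequence on which*

$$
\Pr[\mathrm{Reg}\ge c\,\Psi(T,N,\rho)]\ge\frac1{100}.
$$

*If $\rho\le cT^{-1/6}$, there is also a sequence on which $\mathbb E[\mathrm{Reg}]\ge c\,\Psi(T,N,\rho)$. Both statements hold even if each observation reveals the whole outcome $x_t$.*

Taking the actions and the cost vectors to be the two unit vectors in $\mathbb R^2$ shows that the theorem covers both the experts problem and online linear optimization.

### 4.1 The Price of Reacting to a Block

In the first lemma, $W$ represents the transcript of one block, and $q(w)$ the number of observations made by transcript $w$.

**Lemma 4.2.** *Let $\mu$ be uniform on $[-\frac12,\frac12]$, and let $W$ take finitely many values, with conditional law $P_\mu$. Suppose that $\mu\mapsto P_\mu(w)$ is $\sqrt{q(w)}$-Lipschitz for each $w$. Put*

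$$
h=\mathbb E\big[1-\max_wP_\mu(w)\big],\qquad\bar q=\mathbb E\,q(W).
$$

*Then for every function $f$ with values in $[-1,1]$,*

$$
|\mathbb E[\mu f(W)]|\le5h+4\min\left\{h\sqrt{\bar q},\ (h^2\bar q)^{1/3}\right\}.
$$

*Proof.* The left side is at most $1/4$, so we may assume $h<1/8$. Call $\mu$ *good* if some $w$ has $P_\mu(w)\ge3/4$, and call every $w$ that arises in this way *canonical*. By Markov's inequality, $\mu$ fails to be good with probability at most $4h<1/2$.

Suppose there is just one canonical value $w^*$. Since $\mathbb E\mu=0$,

$$
|\mathbb E[\mu f(W)]|=|\mathbb E[\mu(f(W)-f(w^*))]|\le\Pr[W\ne w^*]\le4h+h.
$$

Otherwise, let $w$ minimize $q$ among the canonical values. The function $P_\mu(w)$ is at least $3/4$ somewhere and at most $1/4$ somewhere. So $q(w)>0$, and $P_\mu(w)$ lies strictly between these values on an interval of length at least $1/(2\sqrt{q(w)})$. No point of that interval is good, and hence $h\ge1/(8\sqrt{q(w)})$.

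Also, $W$ is canonical with probability at least $\frac12\cdot\frac34$, so $\bar q\ge3q(w)/8$. It follows that $h\sqrt{\bar q}\ge1/16$. Both terms of the minimum are then at least $1/16$, which proves the lemma. $\square$

We now combine $K$ blocks. Draw $\mu_1,\dots,\mu_K$ independently and uniformly from $[-\frac12,\frac12]$. Two runs share these parameters and the seed. Given the parameters, the inputs are independent across blocks and runs, and the law of the input in block $i$ depends only on $\mu_i$.

Let $\mathcal F_i$ be generated by the seed, $\mu_1,\dots,\mu_i$, and both runs' inputs through block $i$. Let $W_i$ be a specified part of the first run's transcript in block $i$, and let $f_i=f(W_i)\in[-1,1]$. Define

$$
\Gamma=\Big|\sum_{i=1}^K\mu_i\Big|-\sum_{i=1}^K\mu_if_i.
$$

**Lemma 4.3.** *Suppose that, given $\mathcal F_{i-1}$, the pair $(\mu_i,W_i)$ satisfies the hypothesis of Lemma 4.2 with $q\le q_{\max}$, and that $\sum_i\mathbb E\,q(W_i)\le q_{\rm tot}$. Suppose also that the runs differ with probability at most $\rho\le1/100$, and that*

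$$
5\rho+4\min\left\{\rho\sqrt{q_{\max}},\ (\rho^2q_{\rm tot})^{1/3}\right\}\le10^{-4}\sqrt K. \tag{5}
$$

*Then*

$$
\Pr\big[\Gamma\ge\sqrt K/32\text{ and the runs agree}\big]\ge0.026,\qquad\mathbb E\Gamma\ge\frac{\sqrt K}7-\frac{\rho K}2.
$$

*Proof.* Let $A_i\in\mathcal F_{i-1}$ be the event that the transcripts agree before block $i$. Let $h_i$ and $\bar q_i$ be the quantities of Lemma 4.2 given $\mathcal F_{i-1}$, and put $g_i=\mathbb E[\mu_if_i\mid\mathcal F_{i-1}]$.

Given $\mathcal F_{i-1}$ and $\mu_i$, the variable $W_i$ is independent of its counterpart $W'_i$ in the second run. Their laws may differ, but they coincide with probability at most the largest point mass of $W_i$. Hence $\Pr[W_i\ne W'_i\mid\mathcal F_{i-1}]\ge h_i$. The events $A_i\cap\{W_i\ne W'_i\}$ are disjoint, so

$$
\sum_i\mathbb E[\mathbf 1_{A_i}h_i]\le\rho.
$$

Hölder's inequality then gives $\sum_i\mathbb E[\mathbf 1_{A_i}(h_i^2\bar q_i)^{1/3}]\le(\rho^2q_{\rm tot})^{1/3}$. By Lemma 4.2 and (5), the variable $D=\sum_i\mathbf 1_{A_i}|g_i|$ satisfies $\mathbb ED\le10^{-4}\sqrt K$.

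Put $S=\sum_i\mu_i$ and $M=\sum_i\mathbf 1_{A_i}(\mu_if_i-g_i)$. The latter is a sum of martingale differences, with $\mathbb EM=0$ and $\mathbb EM^2\le K/12$. Also $\mathbb ES^2=K/12$ and $\mathbb ES^4\le3(K/12)^2$, so $\mathbb E|S|\ge\sqrt K/6$.

Thus $|S|-M$ has mean at least $\sqrt K/6$ and second moment at most $K/3$. The Paley–Zygmund inequality gives

$$
\Pr\big[|S|-M\ge\sqrt K/24\big]\ge3/64.
$$

By Markov's inequality, $D>\sqrt K/100$ with probability at most $1/100$. When the runs agree, $\Gamma\ge|S|-M-D$. The first claim follows because $\frac1{24}-\frac1{100}>\frac1{32}$ and $\frac3{64}-\frac2{100}>0.026$.

For the second claim, $\Pr[A_i^c]\le\rho$ and $|\mu_if_i|\le\frac12$ give $\mathbb E\Gamma\ge\mathbb E|S|-\mathbb ED-\rho K/2$. $\square$

### 4.2 Proof of Theorem 4.1

We first find a biased coin inside every nontrivial game.

**Lemma 4.4.** *In a nontrivial game there are outcome distributions $\nu_\mu$, affine in $\mu\in[-1,1]$, actions $a_+$ and $a_-$, a constant $\gamma>0$ and a map $s:\mathcal A\to[-1,1]$ such that*

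$$
\ell(a,\nu_\mu)-\ell(a_\pm,\nu_\mu)\ge\gamma\mu\,(\pm1-s(a))\qquad\text{for all }a\text{ and }\mu.
$$

*Proof.* The function $\ell^*(\nu)=\min_a\ell(a,\nu)$ is piecewise linear. If it were affine, an action optimal at the uniform distribution would be optimal everywhere. So on some line segment it has a kink at an interior point $\nu_0$. Parametrize the segment as $\nu_0+ud$, and write

$$
\ell(a,\nu_0+ud)=\ell^*(\nu_0)+\alpha_a-u\beta_a,\qquad\alpha_a\ge0.
$$

Among the actions with $\alpha_a=0$, let $a_+$ and $a_-$ have the largest and smallest $\beta_a$. Write these values as $\bar\beta\pm\kappa$. The kink ensures $\kappa>0$.

If $\alpha_a=0$, put $s(a)=(\beta_a-\bar\beta)/\kappa$. The cost of $a$ minus the cost of $a_\pm$ is then exactly $u\kappa(\pm1-s(a))$.

If $\alpha_a>0$, put $s(a)=0$. The difference is $\alpha_a+u(\bar\beta-\beta_a)\pm u\kappa$. This is at least $\pm u\kappa$ for all such $a$ and all $|u|\le u_0$, provided $u_0>0$ is small enough.

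Take $\nu_\mu=\nu_0+\mu u_0d$ and $\gamma=u_0\kappa$. $\square$

*Proof of Theorem 4.1.* For a large absolute constant $C$, let

$$
K=\left\lceil C\left(1+\min\{\rho\sqrt T,(\rho^2N)^{2/3}\}\right)\right\rceil,\qquad L=\lfloor T/K\rfloor.
$$

For large $T$, we have $L=\Omega(\sqrt T)$ and $L\sqrt K=\Omega(\Psi(T,N,\rho))$.

Block $i$ consists of $L$ independent outcomes from $\nu_{\mu_i}$. Any remaining outcomes are drawn independently from $\nu_0$. For fixed $\mu_1,\dots,\mu_K$ this is a product distribution, so the runs differ with probability at most $\rho$.

Let $W_i$ be the whole transcript of block $i$, let $q(w)$ count the observations in $w$, and let $f_i$ be the average of $s(a_t)$ over the block.

We check the Lipschitz condition. Given $\mathcal F_{i-1}$, the algorithm is deterministic. As long as it follows a transcript $w$, its next move depends only on the outcomes that $w$ has observed. So the event $\{W_i=w\}$ is determined by $q(w)$ fixed outcomes.

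An outcome from $\nu_\mu$ can be generated by drawing a sign of mean $\mu$ and then sampling from $\nu_{+1}$ or $\nu_{-1}$. The derivative of $P_\mu(w)$ is the covariance of the indicator of $\{W_i=w\}$ with the score of these $q(w)$ signs. That score has variance $q(w)/(1-\mu^2)$, so for $|\mu|\le\frac12$,

$$
\left|\frac{d}{d\mu}P_\mu(w)\right|\le\frac12\sqrt{\frac{q(w)}{1-\mu^2}}\le\sqrt{q(w)}.
$$

We may take $q_{\max}=L$ and $q_{\rm tot}=N$. By the choice of $K$, either $\rho\sqrt L\le\sqrt K/C$ or $(\rho^2N)^{1/3}\le\sqrt{K/C}$. Since also $K\ge C$, condition (5) holds when $C$ is large enough.

It remains to pass from $\Gamma$ to the regret. Let $\xi_\pm$ be the sum over $t$ of $\ell(a_t,x_t)-\ell(a_\pm,x_t)$ minus its conditional mean given the parameters, the seed and the past. These are martingale sums with $\mathbb E\xi_\pm^2\le T$. Comparing with the better of $a_+$ and $a_-$, Lemma 4.4 gives

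$$
\mathrm{Reg}\ge\gamma L\Gamma-\max\{|\xi_+|,|\xi_-|\}.
$$

The maximum exceeds $15\sqrt T$ with probability at most $2/225$. By Lemma 4.3, with probability more than $1/100$,

$$
\mathrm{Reg}\ge\frac{\gamma L\sqrt K}{32}-15\sqrt T.
$$

Since $L\sqrt K=\Omega(T^{3/4})$, this is $\Omega(\Psi(T,N,\rho))$ for large $T$.

If $\rho\le cT^{-1/6}$ with $c$ small, then $\rho\sqrt K=O(\rho+\rho^{3/2}T^{1/4})$ is at most $1/7$. Lemma 4.3 then gives $\mathbb E[\mathrm{Reg}]\ge\gamma L\sqrt K/14-2\sqrt T$.

The input is independent of the seed, so in both cases averaging gives a fixed outcome sequence. $\square$

**Corollary 4.5 (Classification).** *Let $R^*(T,N,\rho)$ be the infimum of the worst-case value of $\mathbb E[\mathrm{Reg}^+]$ over adversarially $\rho$-replicable algorithms with budget $N$. For $\rho\le1/100$ and $T$ large, with constants depending only on the game:*

1. *If the game is trivial, then $R^*=0$.*
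2. *If it is nontrivial and globally observable, then $\Omega(\Psi)\le R^*\le O(\Psi\log T)$. In particular, $R^*(T,T,\rho)=\widetilde\Theta(\min\{T,T^{3/4}/\sqrt\rho\})$.*
3. *Otherwise, $R^*=\Theta(T)$.*

*Proof.* In the first case, play the action that is always best. The third case is the theorem of Lattimore and Szepesvári stated in Section 2. For the second, use Theorem 4.1 and integrate the tail bound of Theorem 3.1, recalling that $\mathrm{Reg}\le T$. The formula for $N=T$ follows because $(T/\rho)^{2/3}\le T^{3/4}/\sqrt\rho$ whenever $\rho^2T\ge1$, while $\Psi=T$ otherwise. $\square$

### 4.3 The Exponent 5/6 under Concentration Alone

Consider two experts with full information, and write $c_{1:t}$ for the cumulative cost vector. Call a distribution on cost sequences *$m$-concentrated* if any two sequences in its support satisfy $\|c_{1:t}-c'_{1:t}\|_1\le m$ for all $t$. It need not be a product distribution.

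The experts algorithm of Ahmadi et al. [2024, Section 4] has a block length $B$ and a noise parameter $\varepsilon$. Their proof gives regret $O(\varepsilon BT+1/\varepsilon)$. When the cumulative costs are within $m\ge1$, it gives disagreement probability $O(\varepsilon mT/B)$. Choosing $B\asymp(m\sqrt T/\rho)^{2/3}$ and $\varepsilon\asymp(BT)^{-1/2}$ makes the algorithm $\rho$-replicable on all $m$-concentrated distributions, with regret $O((mT^2/\rho)^{1/3})$. This cannot be improved.

**Theorem 4.6.** *There is $c>0$ such that the following holds for $1\le m\le cT$ and $0<\rho\le1/100$. If an algorithm for two experts is $\rho$-replicable on every $m$-concentrated distribution, then on some cost sequence*

$$
\Pr\left[\mathrm{Reg}\ge c\min\{T,(mT^2/\rho)^{1/3}\}\right]\ge\frac1{100}.
$$

*Proof.* For a large constant $C$, put

$$
K=\left\lceil C\big(1+(\rho T/m)^{2/3}\big)\right\rceil,\qquad L=\lfloor T/(2K)\rfloor.
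$$

If $c$ is small enough, then $L\ge1000m$. We use $K$ blocks of length $2L$.

Each run draws its own independent variables $\zeta_1,\dots,\zeta_K$, uniform on $[-\frac m{2L},\frac m{2L}]$. Put $z_t=\mu_i+\zeta_i$ in the first half of block $i$, $z_t=-\zeta_i$ in its second half, and $z_t=0$ after the last block. The cost vector is

$$
c_t=\left(\frac{1-z_t}2,\frac{1+z_t}2\right).
$$

The noise cancels within each block, so for fixed $\mu_1,\dots,\mu_K$ this distribution is $m$-concentrated.

Encode the two experts as $+1$ and $-1$. Let $W_i$ be the actions in the first half of block $i$, and let $f_i$ be their average. Given $\mathcal F_{i-1}$, the variable $W_i$ is a function of $\mu_i+\zeta_i$. Its probabilities are therefore $(L/m)$-Lipschitz in $\mu_i$, and we may take $q\equiv(L/m)^2$. Since $\rho L/m\le\sqrt K/C^{3/2}$, condition (5) holds.

Let $d_i\in[-2,2]$ be $f_i$ minus the average action in the second half of block $i$. Then

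$$
2\,\mathrm{Reg}=L\Big(\Gamma-\sum_i\zeta_id_i\Big).
$$

When the runs agree, $d_i=d'_i$ for all $i$. The second run's values $d'_i$ are independent of the first run's noise, so

$$
\mathbb E\Big(\sum_i\zeta_id'_i\Big)^2\le K(m/L)^2\le10^{-6}K.
$$

Hence this sum exceeds $\sqrt K/100$ with probability at most $1/100$. By Lemma 4.3, with probability at least $0.016$,

$$
\mathrm{Reg}\ge\frac{L\sqrt K}{100}=\Omega\big(T/\sqrt K\big)=\Omega\big(\min\{T,(mT^2/\rho)^{1/3}\}\big).
$$

Averaging gives a fixed cost sequence. $\square$

## Appendix A: Standard Inequalities

**McDiarmid's inequality** [McDiarmid, 1989]. Let $F$ be a function of independent random variables, and suppose that changing the $i$-th variable changes $F$ by at most $b_i$. Then for $t>0$,

$$
\Pr[F-\mathbb EF\ge t]\le\exp\left(-\frac{2t^2}{\sum_ib_i^2}\right).
$$

**Paley–Zygmund inequality.** If $U$ is real-valued with $\mathbb EU>0$ and $\mathbb EU^2<\infty$, then

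$$
\Pr[U\ge\mathbb EU/4]\ge\frac9{16}\cdot\frac{(\mathbb EU)^2}{\mathbb EU^2}.
$$

Nonnegativity is not needed: apply Cauchy–Schwarz to $\frac34\mathbb EU\le\mathbb E[U\mathbf 1\{U\ge\mathbb EU/4\}]$.

**Fourth-moment bound.** By Hölder's inequality, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$ whenever $0<\mathbb ES^4<\infty$.
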